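# How Much Probabilistic Robustness Does a Deterministic Margin Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic robustness tolerates a fraction $\kappa$ of adversarial examples in a vicinity, in the hope of a smaller irreducible error. Zhang and Sun showed that its optimal accuracy is at least the optimal deterministic robust accuracy for the same vicinity. We ask how far the vicinity can be enlarged with this comparison still holding for every distribution. In high dimension, an $L^p$ vicinity can be enlarged by a constant factor if and only if $p<\infty$. For Euclidean vicinities and inputs in the unit ball, deterministic radius $r$ pays for every vicinity size below $J=r/\sqrt{1/2-r^2}$. Our main result is that this is optimal up to a factor $C_\delta(1+J)^\delta$, for every $\delta>0$. Beyond that size, deterministic robust accuracy can be perfect while probabilistic robust accuracy is at most $1/(1-\kappa)$ times chance. Packings cannot give this converse, since for large $J$ every labelled packing tolerates size $J^{2-o(1)}$. We instead build the classes from trees of polynomials over a finite field. For small $r$, the largest size lies between $1.41r$ and $1.85r$, which excludes the value $2r$ suggested by random coding.

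## 1 Introduction

Classifiers in safety-critical systems should keep their predictions under small changes of the input. Deterministic robustness asks this of every perturbation in a vicinity. Probabilistic robustness asks it only of most perturbations [1]. Either requirement has an accuracy ceiling, which depends on the data and cannot be raised by better training.

Zhang and Sun [2] compared the two ceilings. They bounded the probabilistic ceiling from above by the deterministic ceiling for a much smaller vicinity, and from below by the deterministic ceiling for the same vicinity. Only a lower bound can guarantee that the relaxation helps, and this one guarantees no gain. We look for its optimal form: which vicinity size $\epsilon$ does deterministic robustness at radius $r$ always pay for?

The difficulty is that the constraints are not pairwise. The vicinities of two inputs may barely overlap, and yet the vicinities of a whole class may jointly imitate those of another class.

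Let $\epsilon^*(r)$ be the answer in high dimension, for Euclidean vicinities and inputs in the unit ball. Put $J=r/\sqrt{1/2-r^2}$. We prove that, for every $\delta>0$ and all $0<r<1/\sqrt2$,
$$
J\le\epsilon^*(r)\le C_\delta\,J(1+J)^\delta .
$$
The lower bound is a version, for arbitrary classes, of the Johnson bound of coding theory. The upper bound is the main contribution. For large $J$, the Johnson radius underestimates by almost a square the random noise that any code tolerates. We show that for classification its exponent is correct. A second construction improves on random coding at small radii. We also find the exact two-class answer for $L^\infty$ vicinities, where the gain disappears as the dimension grows.

## 2 Preliminary and Problem Definition

We recall the two accuracies, describe what standard arguments give, and state the problem. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and TV is total variation distance.

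### 2.1 Robustness in Classification

Let $D$ be a distribution on $\mathbb R^n\times\{0,\dots,K-1\}$, and let $h$ be a Borel classifier. Write $B_r$ for the closed ball of radius $r$ about the origin. Balls are Euclidean unless an $L^p$ norm is specified.

**Deterministic Robustness.** The accuracy at radius $r$ is
$$
\Upsilon^+_{\rm rob}(D,h,r)=P_{(x,y)\sim D}\big(h=y\text{ on all of }x+B_r\big).
$$
The event is the complement of an analytic set, so it is universally measurable.

**Probabilistic Robustness.** Let $Z$ be uniform on $B_\epsilon$ and let $0<\kappa<1/2$. As in [2],
$$
\Upsilon^+_{\rm prob}(D,h,\epsilon,\kappa)=P_{(x,y)\sim D}\big(h(x)=y\text{ and }P_Z(h(x+Z)\ne y)\le\kappa\big).
$$

The suprema over $h$ are $\Upsilon^*_{\rm rob}(D,r)$ and $\Upsilon^*_{\rm prob}(D,\epsilon,\kappa)$. Subtracting them from one gives the two Bayes errors.

**Remark 2.1 (Vicinity).** The uniform density on $B_{\sigma\sqrt n}$ is at most $3\sqrt n$ times the $N(0,\sigma^2I)$ density. Indeed, the largest ratio is $\Gamma(n/2+1)(2e/n)^{n/2}\le\sqrt{\pi n}\,e^{1/(6n)}$.

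### 2.2 Existing Comparisons

We study the inequality
$$
\Upsilon^*_{\rm prob}(D,\epsilon,\kappa)\ \ge\ \Upsilon^*_{\rm rob}(D,r). \tag{1}
$$
It holds for $\epsilon=r$ [2, Theorem 3.8]. For $0<r<1/\sqrt2$, put
$$
\theta=1-2r^2,\qquad J=\sqrt{\theta^{-1}-1}.
$$
Two unit vectors are more than $2r$ apart exactly when their inner product is below $\theta$.

The standard hard instance consists of $e^{n\rho}$ random unit vectors with random labels. By Shannon's calculations [3], the nearest neighbour of a typical point has inner product about $\sqrt{1-e^{-2\rho}}$ with it. Decoding fails once $\rho>\frac12\log(1+\epsilon^{-2})$. This suggests that (1) holds up to
$$
\epsilon_{\rm rand}=\sqrt{\theta^{-2}-1},
$$
which is about $2r$ for small $r$ and about $J^2$ for large $J$.

### 2.3 Problem Definition

Call $\epsilon$ *affordable* at $r$ if, for each $\kappa$ and all sufficiently large $n$, inequality (1) holds for every $K$ and every $D$ with inputs in $B_1$. We seek
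$$
\epsilon^*(r)=\sup\{\epsilon:\epsilon\text{ is affordable at }r\}.
$$

Our counterexamples violate (1) in a strong form. Say that $(r,\epsilon)$ *collapses* if, for each $K\ge2$ and all large $n$, there are $K$-class distributions $D_n$ with inputs in $B_1\subset\mathbb R^n$ such that, for every $\kappa$,
$$
\Upsilon^*_{\rm rob}(D_n,r)=1,\qquad
\Upsilon^*_{\rm prob}(D_n,\epsilon,\kappa)\le\frac{1}{K(1-\kappa)}+o(1).
$$
In that case $\epsilon$ is not affordable.

## 3 Method

We first obtain a robust classifier from a margin. We then construct distant classes that noise makes indistinguishable. Last, we treat other norms.

### 3.1 Probabilistic Robust Accuracy from a Margin

For finite measures $\lambda,\lambda'$ and a noise density $v$, define the *overlap*
$$
\operatorname{ov}_v(\lambda,\lambda')=\int\min(\lambda*v,\lambda'*v).
$$
Let $A_0,\dots,A_{K-1}$ be disjoint compact sets. A randomised classifier $g$ assigns class probabilities $g_y$ to each input. Its *worst error* is $\max_y\sup_{x\in A_y}E[1-g_y(x+Z)]$, where $Z$ has density $v$.

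**Lemma 3.1.**

(a) The worst error of any randomised classifier is a limit of worst errors of ordinary classifiers.

(b) Suppose that $\operatorname{ov}_v(\lambda,\lambda')\le\omega$ whenever $\lambda,\lambda'$ have mass at most one and are carried by complementary groups of the sets $A_y$. Then some randomised classifier has worst error at most $4\omega$.

The proof is a minimax argument, given in Appendix A.1. The next lemma bounds the overlap in terms of the margin.

**Lemma 3.2.** Let $\gamma$ be the $N(0,I_n)$ density and let $0<R\le\infty$. Put $c=R^2/(R^2+n)$, with $c=1$ for $R=\infty$. Let $\lambda,\lambda'$ have mass at most one and compact supports in $B_R$, at distance $d$ from each other. If $\operatorname{ov}_\gamma(\lambda,\lambda')\ge e^{-\ell}$ with $\ell>0$, then
$$
d\le\sqrt{2cn}+5\sqrt\ell .
$$

*Proof.* Draw $Y$ with density proportional to $\min(\lambda*\gamma,\lambda'*\gamma)$. Given $Y$, draw $X$ and $X'$ from the posteriors under $\lambda$ and $\lambda'$. Put $Z=Y-X$ and $Z'=Y-X'$. For $\tau>0$, let $\widetilde Y=Y+\tau G$, where $G$ is an independent standard Gaussian vector.

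Let $Q=\bar\lambda\otimes\gamma\otimes\gamma$, where $\bar\lambda$ is $\lambda$ normalised to mass one. The law of $(X,Z,G)$ is at most $e^\ell Q$, so its relative entropy with respect to $Q$ is at most $\ell$. The analogous statement holds for $(X',Z',G)$.

We use Talagrand's inequality [4]: any law $\nu$ has a coupling with $\gamma$ whose mean squared distance is at most $2\,\mathrm{KL}(\nu\|\gamma)$.

*The conditional means are close.* Under $Q$, the vector $U=(\tau Z-G)/\sqrt{1+\tau^2}$ is standard Gaussian and independent of $(X,Z+\tau G)$, hence of $\widetilde Y$. The chain rule and Talagrand's inequality give
$$
E\big|E[U\mid\widetilde Y]\big|^2\le2\ell .
$$
The same holds for $U'$, defined from $Z'$. Since $\sqrt{1+\tau^2}\,(U-U')=\tau(X'-X)$,
$$
E\big|E[X-X'\mid\widetilde Y]\big|^2\le8\ell(1+\tau^{-2}). \tag{2}
$$

*The conditional variances are small.* Apply Talagrand's inequality given $X$. This produces a standard Gaussian vector $Z^0$, independent of $X$, with $E|Z-Z^0|^2\le2\ell$. Moreover,
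$$
E|(1-c)X-cZ^0|^2=(1-c)^2E|X|^2+c^2n\le cn .
$$
Using $c\widetilde Y$ as an estimate of $X$, and $c\le1$, we get
$$
E\big|X-E[X\mid\widetilde Y]\big|^2\le E|X-c\widetilde Y|^2\le(\sqrt{cn}+\sqrt{2\ell})^2+c\tau^2n. \tag{3}
$$
The same bound holds for $X'$.

Now resample $X$ and $X'$ independently given $\widetilde Y$. They remain in their supports, so their distance is at least $d$. Their mean squared distance is the sum of the two conditional variances and the left side of (2). Taking $\tau^2=2\sqrt{\ell/(cn)}$ gives
$$
d^2\le2cn+(8+4\sqrt2)\sqrt{cn\ell}+12\ell\le(\sqrt{2cn}+5\sqrt\ell)^2. \qquad\square
$$

**Theorem 3.3.** Let $D$ have any number of classes and inputs in $B_R$, where $0<R\le\infty$. Put $c=R^2/(R^2+\epsilon^2)$, with $c=1$ for $R=\infty$, and $\ell=\log(14\sqrt n/\kappa)$. Then (1) holds whenever
$$
r\ge\epsilon\left(\sqrt{\frac c2}+\frac52\sqrt{\frac\ell n}\right). \tag{4}
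$$

*Proof.* Fix a classifier $h_0$. Take compact sets
$$
A_y\subset\{x\in B_R:h_0=y\text{ on }x+B_r\}.
$$
They are more than $2r$ apart. By inner regularity, $P_D(x\in A_y)$ can be made arbitrarily close to $\Upsilon^+_{\rm rob}(D,h_0,r)$. It therefore suffices to find a classifier that is correct and probabilistically robust on every $A_y$.

Rescale so that $\epsilon=\sqrt n$. By Lemma 3.2, measures of mass at most one on complementary groups of these sets have Gaussian overlap below $e^{-\ell}$. By Remark 2.1, their overlap for the uniform vicinity is below $3\sqrt n\,e^{-\ell}$. Lemma 3.1 gives a classifier $h$ with worst error at most $13\sqrt n\,e^{-\ell}$.

Redefine $h$ to equal $y$ on $A_y$. If $\epsilon\le2r$, no vicinity reaches the set of another class, so the error does not grow. If $\epsilon>2r$, then (4) gives $\sqrt{2c}<1-5\sqrt{\ell/n}$. In particular $c<1/2$ and $\ell<n$, and the error grows by at most
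$$
P(x+Z\in B_R)\le(R/\epsilon)^n=\Big(\frac c{1-c}\Big)^{n/2}\le(2c)^{n/2}\le e^{-5\sqrt{\ell n}}\le e^{-\ell}.
$$
The final worst error is at most $14\sqrt n\,e^{-\ell}=\kappa$. $\square$

For $R=1$, condition (4) holds for all large $n$ as soon as $\epsilon<J$. Hence $\epsilon^*(r)\ge J$.

### 3.2 Distant Classes That Noise Makes Indistinguishable

Both constructions start from a block of fixed dimension with several *types*. Blocks of different types are far apart, but a noisy block says little about its type. The following lemma turns such a block into a classification problem. It is a form of the wiretap coding argument [5, 6]. We write $I(\cdot\,;\cdot)$ for mutual information and $\mathrm{kl}(\alpha\|\beta)$ for the relative entropy of two Bernoulli laws.

**Lemma 3.4.** Let $W$ be uniform on a finite set $\Omega$. Let $S\in\mathbb R^m$ be jointly distributed with $W$ and take finitely many values. Let $G\sim N(0,I_m)$ be independent of both. Suppose that $1/|\Omega|<\alpha<1$ and
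$$
I(W;S+G)<\mathrm{kl}\big(\alpha\,\|\,1/|\Omega|\big).
$$
Fix $K\ge2$ and $\sigma\ge1$, and put $N=\lfloor n/m\rfloor$. For all large $n$ there is a finitely supported $K$-class distribution $D_n$ with these properties.

1. Each input consists of $N$ blocks followed by zeros. It has a word $w\in\Omega^N$ such that block $i$ lies in the support of $S$ given $W=w_i$.
2. Words from different classes agree in fewer than $\alpha N$ positions.
3. For every $\kappa$, $\Upsilon^*_{\rm prob}(D_n,\sigma\sqrt n,\kappa)\le1/(K(1-\kappa))+o(1)$.

The proof is in Appendix A.2.

**Polynomial trees.** Fix an integer $k\ge1$ and a power of two $q>8k$, so that $q\ge16$. Put $t=4k$, and define $a>0$ by $e^{a^2}=1+1/(2q)$. The types are the $q^t$ polynomials over $\mathbb F_q$ of degree below $t$.

For each type $w$ and $0\le j\le k$, we define a random vector $S_{j,w}\in\mathbb R^{q^{2j}}$. Start with $S_{0,w}=a$. To form $S_{j+1,w}$, take an array of cells indexed by $\mathbb F_q\times\mathbb F_q$, each a copy of $\mathbb R^{q^{2j}}$. Draw a uniform polynomial $g$ of degree below $t$ and set
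$$
f(u)=u^tw(u)+g(u).
$$
Fill the $q$ cells $(u,f(u))$ with independent copies of $S_{j,w}$, and fill the other cells with zeros. Thus $w$ is shared by the whole tree, while $g$ is drawn afresh at each node.

Define $S_{j,*}$ by the same recursion, with $f$ a uniformly random function $\mathbb F_q\to\mathbb F_q$ at each node.

**Lemma 3.5.**

(a) Every realisation of $S_{k,w}$ has squared norm $a^2q^k$.

(b) Realisations of different types have inner product at most $a^2(8k)^k$.

(c) For every $w$, the laws of $S_{k,w}+G$ and $S_{k,*}+G$ are within total variation $2q^{-k-1}$.

*Proof.* Exactly $q^k$ coordinates equal $a$ and the rest vanish, which gives (a).

Polynomials $f,f'$ from different types are distinct and have degree below $2t=8k$. Their graphs therefore share fewer than $8k$ cells. Only shared cells contribute to the inner product, so (b) follows by induction.

For (c), let $L_j$ be the density of $S_{j,*}+G$ relative to the standard Gaussian law. Let $\chi_j$ be the variance of $L_j$ under that Gaussian law. Then $\chi_0=e^{a^2}-1=1/(2q)$.

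The function $L_{j+1}$ is a product over $q$ independent rows, and each factor is an average of $q$ independent copies of $L_j$. Thus, as long as $\chi_j<1$,
$$
\chi_{j+1}=(1+\chi_j/q)^q-1\le e^{\chi_j}-1\le\frac{\chi_j}{1-\chi_j}.
$$
By induction, $\chi_j\le1/(2q-j)\le1/q$ for $j\le k$.

Let $\Delta_j$ be the total variation between the laws of $S_{j,w}+G$ and $S_{j,*}+G$. Consider the hybrid at level $j+1$ that uses a polynomial of type $w$ at the root and fills its cells with copies of $S_{j,*}$. After noise is added, the hybrid is within $q\Delta_j$ of $S_{j+1,w}+G$.

We next compare the hybrid with $S_{j+1,*}+G$. Write $1+\xi_{u,z}$ for $L_j$ evaluated on cell $(u,z)$. Under the Gaussian law, the $\xi_{u,z}$ are independent and centred, with variance $\chi_j$. Each of the two relative densities has the form
$$
E_f\prod_{u\in\mathbb F_q}(1+\xi_{u,f(u)})
=\sum_{T\subset\mathbb F_q}\ \sum_{\phi:T\to\mathbb F_q}P(f|_T=\phi)\prod_{u\in T}\xi_{u,\phi(u)} .
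$$
The products on the right are mutually orthogonal, with squared norms $\chi_j^{|T|}$.

Any $t$ values of $g$ are independent and uniform. Hence the two sets of coefficients coincide when $|T|\le t$. When $|T|>t$, each probability for the polynomial $f$ is at most $q^{-t}$, and so
$$
\sum_\phi\big(P(f|_T=\phi)-q^{-|T|}\big)^2=\sum_\phi P(f|_T=\phi)^2-q^{-|T|}\le q^{-t}.
$$
The squared $L^2$ distance between the densities is therefore at most $q^{-t}(1+\chi_j)^q\le e\,q^{-t}$. Their total variation is at most $q^{-t/2}=q^{-2k}$.

We have shown that $\Delta_{j+1}\le q\Delta_j+q^{-2k}$. Since $\Delta_0=0$, it follows that $\Delta_k\le2q^{k-1}q^{-2k}$. $\square$

Informally, each type contains enough randomness to hide it, but almost all of that randomness lies in branches that a vector of another type never visits. It cannot be used to bring the two vectors together.

**Theorem 3.6.** Let $0<r<1/\sqrt2$ and $\theta=1-2r^2$. For every integer $k\ge1$, the pair $(r,\epsilon)$ collapses whenever
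$$
\epsilon^2\ge3\,(16k)^{k+1}\,(2/\theta)^{1+1/k}. \tag{5}
$$

*Proof.* Let $q$ be the least power of two exceeding $8k(2/\theta)^{1/k}$. Let $W$ be a uniform type, $S=S_{k,W}$ and $Y=S+G$.

By Lemma 3.5(c), the law of $(W,Y)$ is within total variation $4q^{-k-1}$ of the product of its marginals. Its density relative to that product is at most $q^t$. For $0\le s\le q^t$ we have $s\log s\le(1+t\log q)(s-1)_+$. Since $q\ge16$,
$$
I(W;Y)\le4q^{-k-1}(1+4k\log q)\le q^{-k}\big(\tfrac14+k\log q\big).
$$
With $\alpha=q^{-k}$, we also have
$$
\mathrm{kl}(\alpha\|q^{-t})\ge\alpha\log(\alpha q^t)-\alpha=q^{-k}(3k\log q-1),
$$
which is larger. So Lemma 3.4 applies, with $m=q^{2k}$.

All inputs have squared norm $Na^2q^k$. Consider two inputs from different classes. Blocks of equal type contribute at most $\alpha$ to the cosine of their angle. By Lemma 3.5(b), the other blocks contribute at most $(8k/q)^k$. The cosine is thus at most
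$$
\theta_0:=2(8k/q)^k<\theta .
$$

Divide all lengths by $\sqrt{na^2q^{-k}}$. The inputs now have squared norm $Nm/n\le1$. Different classes are at squared distance at least $(2-2\theta_0)Nm/n$, which exceeds $4r^2$ for large $n$. Their deterministic robust accuracy is therefore one.

The vicinity size becomes $\sigma\sqrt{q^k/a^2}$, where $\sigma\ge1$ is arbitrary. Finally, $a^2\ge1/(3q)$ and $q\le16k(2/\theta)^{1/k}$, so $q^k/a^2$ is at most the right side of (5). $\square$

For small radii we use a one-dimensional block whose two types are the even and odd multiples of a fixed spacing. The resulting classes have the form of Construction A [7].

**Theorem 3.7.** There is $r_0>0$ such that $(r,\epsilon)$ collapses whenever $r\le r_0$ and $\epsilon\ge1.85\,r$.

*Proof.* Put $b=\pi/\sqrt{2\log3}$. Let $W$ be a uniform bit, let $M$ be independent and uniform on $\{0,\dots,L-1\}$, and let $S=b(2M+W)$. Appendix A.3 shows that, for a large fixed $L$,
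$$
I(W;S+G)<0.119<\mathrm{kl}(0.739\,\|\,1/2).
$$
Lemma 3.4 gives classes at distance more than $b\sqrt{0.261\,n}>1.0827\sqrt n$, with inputs of norm at most $2bL\sqrt n$.

Multiply all lengths by $2r/(1.0827\sqrt n)$. The classes are now more than $2r$ apart, and they lie in $B_1$ if $r$ is small. The vicinity size is $2\sigma r/1.0827$, with $\sigma\ge1$ arbitrary, and $2/1.0827<1.85$. $\square$

Together these results give our main theorem.

**Theorem 3.8.** For every $\delta>0$ there is $C_\delta$ such that the following hold for all $0<r<1/\sqrt2$.

- Every $\epsilon<J$ is affordable.
- The pair $(r,\epsilon)$ collapses for every $\epsilon\ge C_\delta J(1+J)^\delta$.

Moreover, $\sqrt2\,r\le\epsilon^*(r)\le1.85\,r$ for small $r$. As $r\uparrow1/\sqrt2$,
$$
J\le\epsilon^*(r)\le J\exp\!\Big(O\big(\sqrt{\log J\,\log\log J}\big)\Big).
$$

*Proof.* The lower bounds follow from Theorem 3.3 and $J\ge\sqrt2\,r$. For $r\le r_0$, apply Theorem 3.7. For $r>r_0$, the quantity $J$ is bounded away from zero and $\theta^{-1}=1+J^2$, so Theorem 3.6 with $k\ge1/\delta$ gives the collapse. For the last estimate, take $k=\lceil\sqrt{\log J/\log\log J}\rceil$ in (5). $\square$

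### 3.3 Other Vicinities

We now use the same $L^p$ norm in both accuracies and allow inputs anywhere in $\mathbb R^n$.

**Theorem 3.9.**

(a) For each $1\le p<\infty$ there is $c_p<1$ such that (1) holds with $r=c_p\epsilon$, for every $D$ and all $n\ge n_0(p,\kappa)$.

(b) For $p=\infty$, put
$$
r_\infty=\frac\epsilon2\Big(1+(1-2\kappa)^{1/n}\Big).
$$
If $r>r_\infty$, then (1) holds for every two-class distribution. If $r<r_\infty$, it fails for some two-class distribution.

The proof is in Appendix A.4. Since $r_\infty/\epsilon\to1$, a constant-factor gain on all distributions exists in high dimension exactly when $p$ is finite.

## 4 Consequences

**How large is the guaranteed gain at image dimensions?** Take $\kappa=0.1$ and assume nothing about the inputs. For Euclidean vicinities, Theorem 3.3 gives (1) with $r=0.843\,\epsilon$ when $n=3072$, and with $r=0.729\,\epsilon$ when $n=150528$. For $L^\infty$ vicinities, the two-class threshold at $n=3072$ is about $0.99996\,\epsilon$. Any substantial $L^\infty$ gain, such as those reported in [2], must therefore rest on properties of the data.

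**Could a packing replace the polynomial trees?** No. Suppose that all distinct inputs in $B_1$ are more than $2r$ apart, whatever their labels. Lift them to the unit sphere in $\mathbb R^{n+1}$. For small fixed $\theta$ and large $n$, the Kabatiansky–Levenshtein bound [8] limits their number to $M\le\exp(Cn\theta^2\log(1/\theta))$.

By Remark 2.1 and a union bound, the nearest-neighbour rule errs with probability at most $3\sqrt n\,M e^{-nr^2/(2\epsilon^2)}$. It therefore tolerates vicinities of size
$$
\epsilon\asymp\frac1{\theta\sqrt{\log(1/\theta)}}=J^{2-o(1)}.
$$
Our classes fail at $J^{1+o(1)}$. Separation between classes is polynomially weaker than separation between points.

**How far might the constant $\sqrt2$ be improved?** Any improvement also bounds the optimal sphere-packing density $\delta_n$. For $r'>r$, averaging over translates gives at least $\delta_n(r')^{-n}$ centres of a radius-$r'$ packing inside $B_1$. Call their number $M$.

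By comparing volumes, a uniformly chosen centre can be identified after noise with probability at most $(1+\epsilon)^n/(M\epsilon^n)$. If this is at most $1/2$, then (6) in Appendix A.1 gives a binary labelling with noisy Bayes error at least $1/8$. That violates (1) for $\kappa=0.1$. Every affordable $\epsilon$ therefore satisfies
$$
\limsup_n\delta_n^{1/n}\le r(1+\epsilon)/\epsilon .
$$
As $r\to0$, Theorem 3.3 recovers Blichfeldt's exponent $2^{-n/2}$ [9]. A constant above $1.52$ would improve the exponent $2^{-0.599n}$ of [8].

## 5 Related Work

Robey et al. [1] introduced probabilistically robust learning. Bungert et al. [10] study the existence of minimisers and the limit of vanishing tolerance. Our question comes from Zhang and Sun [2], but our proofs do not use their results. For randomised smoothing, Gao et al. [11] and Mohapatra et al. [12] analyse accuracy lost to noise, and Głuch and Urbanke [13] build a hard distribution from a spherical packing. Packings also underlie the lower bounds for estimating smooth functionals in Gaussian noise [14].

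The radius $J$ is the Euclidean form of the Johnson list-decoding radius [15], and the variance identity in Lemma 3.2 is the one behind [9, 15]. For linear codes, sharp thresholds turn list decoding into decoding from random errors [16, 17]. This does not give Theorem 3.3, since a list of two labels says nothing in a two-class problem.

Lemma 3.4 adapts soft covering [5, 6]. Graphs of polynomials are a standard family of sets with small intersections [18]. Their recursive use was suggested by the classical fact that a minterm and a maxterm of a read-once formula meet in one variable. To our knowledge, the resulting converse and the improvement over random coding at small radii are new.

## 6 Conclusion

A deterministic margin guarantees probabilistic robustness in a larger vicinity for every finite $p$, and gives essentially no such gain for $L^\infty$. For Euclidean vicinities and bounded inputs, the guarantee reaches the Johnson radius, and its exponent cannot be improved. Random points are not the worst case at either end of the range of margins.

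**Limitation.** We have not determined $\epsilon^*$ exactly. A factor of about $1.31$ remains at small radii, and a subpolynomial factor remains for large $J$. The constants in Theorem 3.6 are large, so it improves on random coding only for very small $\theta$. The classifier of Theorem 3.3 comes from a minimax argument, and we give no efficient way to learn it.

## A Complete Proofs and Derivations

### A.1 Proof of Lemma 3.1

(a) Partition $\mathbb R^n$ into small cubes. In each cube, give label $y$ to a fraction of the volume equal to the average of $g_y$ there. As the mesh tends to zero, the indicators of the labels converge to the $g_y$ in the weak-star topology of $L^\infty$. The set $\{v(\cdot-x):x\in\bigcup_yA_y\}$ is compact in $L^1$, so the errors converge uniformly in $x$.

(b) Take a probability measure on $\bigcup_yA_y$, and let $p_y$ be its restriction to $A_y$ convolved with $v$. Write $p=\sum_yp_y$, and $p_T=\sum_{y\in T}p_y$ for a set $T$ of labels. For a uniformly random $T$, wherever $p>0$,
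$$
E_T\min(p_T,p_{T^c})\ge\frac{E_T[p_Tp_{T^c}]}p=\frac{p^2-\sum_yp_y^2}{4p}\ge\frac{p-\max_yp_y}4. \tag{6}
$$
Hence the Bayes error $\int(p-\max_yp_y)$ is at most $4\omega$ for every prior.

The randomised classifiers form a convex, weak-star compact set. The average error is affine in the prior, and it is affine and continuous in the classifier. Under these conditions the minimum over classifiers and the supremum over priors can be exchanged [19]. This proves (b). $\square$

### A.2 Proof of Lemma 3.4

Choose $I(W;S+G)<I_1<I_2<\mathrm{kl}(\alpha\|1/|\Omega|)$. For each class, draw $M=\lceil e^{NI_2}\rceil$ independent uniform words in $\Omega^N$. A word $w$ generates an input with independent blocks, block $i$ having the law of $S$ given $W=w_i$.

Let $p_w$ be the density of this input after adding uniform noise on $B_{\sigma\sqrt n}$. Let $g_w$ be its density after adding $N(0,\sigma^2I)$ noise. Write $\bar p,\bar g$ for the averages over all words. By Remark 2.1, $p_w\le3\sqrt n\,g_w$.

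Under Gaussian noise and a uniform word, $\log(g_w/\bar g)$ is a sum of $N$ independent, identically distributed terms. They have finite variance, and their mean is $I(W;S+\sigma G)<I_1$. By Chebyshev's inequality, the sum exceeds $NI_1$ with probability $O(1/n)$. Therefore the truncation
$$
p'_w=p_w\,\mathbf 1\{g_w\le e^{NI_1}\bar g\}
$$
loses mass $O(n^{-1/2})$ on average.

Pointwise, $E_w(p'_w)^2\le3\sqrt n\,e^{NI_1}\bar g\bar p$. For the words $w^1,\dots,w^M$ of one class, this gives
$$
E\Big\|\frac1M\sum_jp'_{w^j}-E_wp'_w\Big\|_1\le\sqrt{\frac{3\sqrt n\,e^{NI_1}}M}\int\sqrt{\bar g\bar p}\ \longrightarrow0 .
$$
So the noisy law of each class tends to $\bar p$ in expected total variation.

Delete every word that agrees with a word of another class in at least $\alpha N$ positions. By the Chernoff bound, the expected fraction deleted is at most $KMe^{-N\,\mathrm{kl}(\alpha\|1/|\Omega|)}$, which tends to zero. Hence some choice of words satisfies properties 1 and 2, with every noisy class law within $o(1)$ of $\bar p$.

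Give the classes equal probability. Then, uniformly in $h$,
$$
(1-\kappa)\,\Upsilon^+_{\rm prob}(D_n,h,\sigma\sqrt n,\kappa)\le P(h(x+Z)=y)\le1/K+o(1). \qquad\square
$$

### A.3 Derivation of the Information Bound in Theorem 3.7

Write $bW+G=2b\xi+T$ with $\xi\in\mathbb Z$ and $T\in[0,2b)$. Observing $S+G$ is equivalent to observing $(M+\xi,T)$. The chain rule gives
$$
I(W;S+G)\le I(W;T)+H(M+\xi)-\log L .
$$
Put $\pi_i=P(i-L<\xi\le i)$. Then $H(M+\xi)-\log L=-L^{-1}\sum_i\pi_i\log\pi_i$. This is $O(1/L)$, because $\xi$ has a fixed law with Gaussian tails.

Given $W=0$, the angle $s=\pi T/b$ has the following density relative to the uniform law:
$$
F(s)=\sum_{j\in\mathbb Z}\eta^{j^2}e^{\mathrm ijs},\qquad\eta=e^{-\pi^2/(2b^2)}=\tfrac13 .
$$
Given $W=1$, its density is a translate of $F$. Hence $I(W;T)\le\frac1{2\pi}\int_0^{2\pi}F\log F$.

Jacobi's triple product states that
$$
F(s)=\prod_{l\ge1}(1-\eta^{2l})\,\big|1+\eta^{2l-1}e^{\mathrm is}\big|^2 .
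$$
Expanding the logarithm and integrating term by term gives
$$
\frac1{2\pi}\int_0^{2\pi}F\log F=\sum_{l\ge1}\log(1-\eta^{2l})+2\sum_{j\ge1}\frac{(-1)^{j-1}}j\,\frac{\eta^{j^2+j}}{1-\eta^{2j}} .
$$
The second series alternates with decreasing terms. The total is therefore at most
$$
\log\tfrac89+\log\tfrac{80}{81}+\log\tfrac{728}{729}+\tfrac14<0.1185 .
$$
On the other hand, $\mathrm{kl}(0.739\|1/2)=0.739\log1.478+0.261\log0.522>0.119$. $\square$

### A.4 Proof of Theorem 3.9

As in Theorem 3.3, it suffices to treat compact sets $A_y$ that are more than $2r$ apart. In both positive statements we will have $2r\ge\epsilon$, so setting $h=y$ on $A_y$ does not increase the error.

(a) Let $v_0(z)\propto e^{-|z|^p/p}$ on $\mathbb R$. Its $p$-th absolute moment is one. Put
$$
s(z)=-(\log v_0)'(z)=\operatorname{sign}(z)|z|^{p-1}.
$$
Let $\Pi$ be the set of couplings $(\zeta,\zeta')$ of $v_0$ with itself such that $E[s(\zeta)s(\zeta')]\ge0$. This set is weakly compact, so
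$$
b_p=\max_\Pi\tfrac12\big(E|\zeta-\zeta'|^p\big)^{1/p}
$$
is attained. Equality in Minkowski's inequality would force $\zeta\zeta'<0$ almost surely, which is impossible in $\Pi$. Hence $b_p<1$.

Let $m_p$ be the $L^p$ norm of a standard normal variable. Choose $\tau>0$ and $c_p\in[1/2,1)$ with $b_p+\tau m_p<c_p$.

Rescale so that $\epsilon=n^{1/p}$. The uniform density on the vicinity is at most $\Gamma(1+n/p)(ep/n)^{n/p}=O(\sqrt n)$ times $v_0^{\otimes n}$. Suppose that (a) fails along a sequence $n\to\infty$. By Lemma 3.1, there are measures $\lambda,\lambda'$ of mass at most one, with supports more than $2c_pn^{1/p}$ apart, whose overlap is at least $\kappa/5$. Their overlap for $v_0^{\otimes n}$ is at least $1/\Lambda$, where $\Lambda=O(\sqrt n)$.

Construct $X,X',Z,Z',G,\widetilde Y$ as in Lemma 3.2, now with noise $v_0^{\otimes n}$. The law of $(X,Z,G)$ is at most $\Lambda Q$, where $Q=\bar\lambda\otimes v_0^{\otimes n}\otimes\gamma$. Thus every function $F$ of these variables satisfies
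$$
E|F|\le\sqrt{\Lambda\,E_QF^2}. \tag{7}
$$
Apply (7) to centred averages over the coordinates. It shows that, for a uniformly random index $i$, the law and all moments of $(Z_i,G_i)$ converge to those of $v_0\otimes N(0,1)$.

Put $U_i=s(Z_i)-G_i/\tau$. Under $Q$, integration by parts gives $E_Q[U_i\mid Z_i+\tau G_i]=0$. So, under $Q$, the $U_i$ are independent and centred given $(X,\widetilde Y)$.

Let $e_i=E[U_i\mid\widetilde Y]$ under the constructed law. Applying (7) to $n^{-1}\sum_i\operatorname{sign}(e_i)U_i$ gives
$$
\frac1n\sum_iE|e_i|=O\big(\sqrt{\Lambda/n}\big)\longrightarrow0 .
$$
The averaged fourth moments of the $e_i$ are bounded, so $n^{-1}\sum_iEe_i^2\to0$ as well. The same statements hold for the primed variables.

Resample $(X,Z,G)$ and $(X',Z',G)$ independently given $\widetilde Y$, and call the second Gaussian vector $G'$. With $\beta_i=E[G_i/\tau\mid\widetilde Y]$,
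$$
\frac1n\sum_iE[s(Z_i)s(Z_i')]=\frac1n\sum_iE[(\beta_i+e_i)(\beta_i+e_i')]\ge-o(1).
$$
Every limit law of $(Z_i,Z'_i)$ therefore lies in $\Pi$. Since $X-X'=Z'-Z+\tau(G'-G)$,
$$
2c_p\le\big(n^{-1}E\|X-X'\|_p^p\big)^{1/p}\le2b_p+2\tau m_p+o(1).
$$
This contradicts the choice of $c_p$.

(b) Suppose first that $r>r_\infty$. We may assume $r\le\epsilon$. Predict $y$ on the part of $A_y+B_\epsilon$ outside $A_{1-y}+B_\epsilon$, and toss a fair coin elsewhere. For $x\in A_y$, this rule is correct at $x+Z$ whenever $\|Z\|_\infty\le2r-\epsilon$. Its worst error is thus at most
$$
\tfrac12\big(1-(2r/\epsilon-1)^n\big)<\kappa .
$$
Lemma 3.1(a) now gives (1).

Suppose next that $r<r_\infty$. Choose $b$ with $\max(2r,\epsilon)<b<2r_\infty$. Take the uniform distribution on $b\{1,\dots,2L\}^n$, labelled by the parity of the sum of the integer coordinates. Its deterministic robust accuracy is one.

The difference of the two noisy class densities, each of mass $1/2$, is the $n$-fold tensor power of a function on $\mathbb R$. In that function, neighbouring intervals cancel where they overlap, so its $L^1$ norm tends to $b/\epsilon-1$ as $L\to\infty$. The noisy Bayes error therefore tends to
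$$
\tfrac12\big(1-(b/\epsilon-1)^n\big)>\kappa .
$$
For large $L$, every classifier fails at some input of this finite set, and (1) is false. $\square$
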